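# Operator Shifting Without Noise Symmetry or an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etter and Ying proved that, under symmetric noise, a suitable shift of the inverse of a noisy matrix does not increase the mean squared residual, and usually decreases it. Their shift factor depends on the unknown true matrix. We remove both this dependence and the symmetry assumption. For every nonzero mean-zero noise law, we construct a single shift that strictly reduces the error for every true matrix, including the case where their shift gains nothing. We then determine all continuous shifts that work for every symmetric law, which recovers their theorem as a special case. We also show that without symmetry some information about the noise is indispensable. Finally, when only two noise level parameters are known, we give an explicit shift whose optimal factor has an asymptotically sharp lower bound, uniform in the true matrix. For small white noise and isotropic right-hand sides, this shift with a fixed factor gains more than three times as much as the optimally tuned shift of Etter and Ying.

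**Keywords.** Operator shifting, random matrices, inadmissibility, exponential tilting, nonsymmetric matrices.

## 1. Introduction

Suppose that we want to solve a linear system $Ax=b$, where $A\in\mathbb R^{n\times n}$ is invertible but is only available through a measurement
$$\hat A=A+\hat Z .$$
The obvious approach is to return $\hat A^{-1}b$. Inversion is nonlinear, however, so even an unbiased measurement can produce a systematically distorted solution. This paper asks whether some rule computable from $\hat A$ is guaranteed to do better.

### 1.1. Operator Shifting

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the spectral norm. Let $b$ be independent of the noise, with $\mathbb E[bb^T]=R\succ0$. The residual error of an estimator $T=T(\hat A)$ of $A^{-1}$ is
$$\mathcal E(T)=\mathbb E|ATb-b|^2=\mathbb E\,|(AT-I)R^{1/2}|^2 .$$
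*Operator shifting* [5, 6] uses estimators $\hat A^{-1}-\beta K(\hat A)$, where $K$ is the *shift* and $\beta$ is the *shift factor*. Let $\beta^*$ denote the factor that minimizes the error. The main theorem of [6] is the following.

**Theorem 1.1** (Etter, Ying). *Suppose that $\hat Z$ has mean zero, that $\hat Z$ and $-\hat Z$ have the same law, and that $\mathbb E|\hat A^{-1}|^2<\infty$. For $K(\hat A)=\hat A^{-1}R^{-1}$ we have $\beta^*\ge0$, with equality exactly when $\hat ZA^{-1}$ is almost surely antisymmetric.*

This result has three limitations. It can fail when the noise is not symmetric. It gives no improvement in the antisymmetric case. Most importantly, $\beta^*$ is an *oracle* quantity: it depends on $A$, and for bounded noise it tends to zero as $A$ is scaled up. The theorem therefore does not supply an estimator that beats $\hat A^{-1}$, even when the noise law is completely known.

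### 1.2. Novel Contributions and Paper Overview

We address three questions.

1. Can a shift chosen without knowledge of $A$ strictly reduce the error for every $A$, even if the noise is not symmetric?
2. Which shifts work without any knowledge of the noise law?
3. If only the noise level is known, how large a shift factor is safe, and how much does it gain?

Our main theorem, Theorem 3.2, answers (1) affirmatively for **every** nonzero mean-zero noise law, in every dimension. It removes all three limitations above.

Section 4 answers (2). The continuous shifts that work for all symmetric laws are exactly those built from decreasing maps of $\hat A^T\hat A$, up to a trivial term. No continuous shift is useful for all mean-zero laws. We also show that the main theorem is false in the Frobenius norm.

Section 5 answers (3) for the shift $(\hat A^T\hat A+\lambda I)^{-2}\hat A^TR^{-1}$. For $R=I$ and symmetric noise of variance $\sigma^2$ in every direction, its optimal factor is at least about $(n+3)\sigma^2$ for all $A$. Section 6 shows that the constant $n+3$ is sharp for this shift, and compares the resulting gain with that of the oracle in Theorem 1.1.

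## 2. Related Work

Operator shifting was introduced for positive definite matrices in [5] and extended to general matrices in [6]. From [6] we take the framework, the use of the factor $R^{-1}$, and the pairing of $\hat Z$ with $-\hat Z$. That paper estimates $\beta^*$ by a bootstrap, but does not prove that the resulting estimator reduces the error. Tang, Ying and Zhu [10] study policy evaluation with multinomial noise and general right-hand sides, and bound a second-order approximation of the oracle factor. Lolas and Ying [8] derive asymptotically optimal shrinkage for functions of large noisy symmetric matrices.

The closest results in decision theory concern the *control problem*, in which a Gaussian vector with mean $\theta$ is observed and an action $\delta$ incurs the loss $(\theta^T\delta-1)^2$. Admissibility in that problem was studied by Zaman [11], by Berger, Berliner and Zaman [1], and by Berliner [2]. In dimension one it is our problem with Gaussian noise. In dimension $p$, the work [1] identifies $c=5-p$ as the critical constant for rules that behave like $x/(|x|^2+c)$. At $p=1$ this agrees with our constant $n+3$.

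Uniform improvement by shrinkage goes back to Stein [9]. Brown [4] and Fathi, Goldstein, Reinert and Saumard [7], among others, extended it to non-Gaussian location problems. The large additive constant $\lambda$ in Section 5 follows a device in [9, 4]. Section 3 uses exponential tilting, a classical tool of Esscher and Cramér. We are not aware of an earlier uniform improvement on the inverse of a general square matrix under an arbitrary mean-zero noise law.

## 3. Theoretical Guarantees

Whenever errors are compared, $A$ is invertible and $\hat A$ is almost surely invertible. We write $r$ for the smallest eigenvalue of $R$. Any shift can be written on invertible matrices as
$$K(X)=G(X)X^TR^{-1}. \tag{3.1}$$
Since $A\hat A^{-1}-I=-\hat Z\hat A^{-1}$, expanding the square gives, with $G=G(\hat A)$ and $K=K(\hat A)$,
$$|(A\hat A^{-1}-I)R^{1/2}|^2-|(A(\hat A^{-1}-\beta K)-I)R^{1/2}|^2
=-2\beta\langle G,A^T\hat Z\rangle-\beta^2|AG\hat A^TR^{-1/2}|^2 .$$
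Here we used $\operatorname{tr}(\hat AG^TA^T\hat Z\hat A^{-1})=\langle G,A^T\hat Z\rangle$. The advantage of (3.1) is that $\hat A^{-1}$ has disappeared from the right-hand side. We call the expectation of this difference the *gain*:
$$\Delta(\beta)=2\beta\,\mathcal N-\beta^2\,\mathcal C,\qquad
\mathcal N=-\mathbb E\langle G,A^T\hat Z\rangle,\qquad
\mathcal C=\mathbb E|AG\hat A^TR^{-1/2}|^2 . \tag{3.2}$$
If $\mathcal N>0$, then $\mathcal C>0$, $\beta^*=\mathcal N/\mathcal C$, and the gain is positive for $0<\beta<2\beta^*$.

When $\mathbb E|\hat A^{-1}|^2<\infty$, as in Theorem 1.1, the gain equals $\mathcal E(\hat A^{-1})-\mathcal E(\hat A^{-1}-\beta K)$. For the shifts in Theorems 3.2 and 5.1, both integrands in (3.2) are bounded for each fixed $A$. Their gains remain well defined, as expected differences of losses, even if both errors are infinite.

### 3.1. Conditions

We impose two conditions in this section.

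1. **Mean-Zero Noise:** $\mathbb E\hat Z=0$, and $\hat Z$ is not almost surely zero.
2. **Known Noise Law:** the law of $\hat Z$ does not depend on $A$, and the shift may depend on this law and on $R$.

The entries of $\hat Z$ may be dependent, skewed or of infinite variance, and $\hat Z$ may be confined to any subspace of matrices.

### 3.2. A Gaussian Weight Replaces Symmetry

We first construct a weight $\phi$ for which $\phi(a+\xi)$ is negatively correlated with $\langle a,\xi\rangle$, simultaneously for all $a\neq0$.

**Lemma 3.1.** *Let $\xi$ be a mean-zero random vector whose support spans a Euclidean space $V\ne\{0\}$. There is a unique $\theta\in V$ such that*
$$\phi(x)=\exp\big(\langle\theta,x\rangle-|x|^2/2\big)\quad\text{satisfies}\quad\mathbb E[\phi(\xi)\xi]=0 .$$
*Define*
$$\psi(a)=-\mathbb E[\phi(a+\xi)\langle a,\xi\rangle],\qquad w(a)=\mathbb E\big[\phi(a+\xi)^2(1+|a+\xi|^2)\big].$$
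*Then there is $c>0$ such that $\psi(a)\ge c|a|^2w(a)$ for all $a\in V$.*

*Proof.* The function $\Phi(\theta)=\mathbb E\exp(\langle\theta,\xi\rangle-|\xi|^2/2)$ is finite, smooth and strictly convex. For every unit vector $e\in V$, the variable $\langle e,\xi\rangle$ has mean zero and is not almost surely zero. Hence $\mathbb E[\langle e,\xi\rangle_+\exp(-|\xi|^2/2)]$ is positive. It is continuous in $e$, so it is at least some $c_0>0$ on the unit sphere. Thus $\Phi(\theta)\ge c_0|\theta|$, and $\Phi$ has exactly one critical point. This is the required $\theta$.

Put $x=a+\xi$ and $t=\langle a,\xi\rangle$. The weight factors as $\phi(x)=\phi(a)\phi(\xi)e^{-t}$. Consequently $\mathbb E[\phi(x)te^t]=\phi(a)\mathbb E[\phi(\xi)t]=0$, and
$$\psi(a)=\mathbb E\big[\phi(x)\,t(e^t-1)\big]. \tag{3.3}$$
The integrand in (3.3) is nonnegative.

Next let $\Lambda(a)=\log\mathbb E[\phi(\xi)e^{-\langle a,\xi\rangle}]$. This function is smooth, and $\nabla\Lambda(0)=0$. Its Hessian is the covariance of a law equivalent to that of $\xi$. The Hessian is positive definite, because a mean-zero vector with spanning support lies in no affine hyperplane. If $c_1>0$ bounds the Hessian from below on the closed unit ball, convexity gives $\langle a,\nabla\Lambda(a)\rangle\ge c_1\min(|a|^2,1)$ for all $a$. By the factorization of $\phi$,
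$$\psi(a)=\langle a,\nabla\Lambda(a)\rangle\,\mathbb E\phi(x)\ge c_1\min(|a|^2,1)\,\mathbb E\phi(x). \tag{3.4}$$

Let $M=\sup_y\phi(y)(1+|y|^2)^2<\infty$. If $|a|\le1$, then
$$|a|^2w(a)\le M|a|^2\,\mathbb E\phi(x)\le M\psi(a)/c_1 .$$
If $|a|>1$, we use $|x|^2=|a|^2+2t+|\xi|^2$ and $-2te^t\le1$ to get
$$|a|^2\le|x|^2-2t\le(1+|x|^2)\big(1+2t(e^t-1)\big).$$
Multiply by $\phi(x)^2(1+|x|^2)$ and take expectations. By (3.3) and (3.4),
$$|a|^2w(a)\le M\big(\mathbb E\phi(x)+2\psi(a)\big)\le M(2+1/c_1)\,\psi(a).\qquad\square$$

### 3.3. Main Theorem

**Theorem 3.2** (Main Theorem). *Let $n\ge1$ and $R\succ0$, and assume the conditions of Section 3.1. There is a Borel shift $K$, depending only on $R$ and the law of $\hat Z$, such that $\mathcal N>0$ and*
$$\beta^*\ge1\qquad\text{for every invertible }A .$$
*In particular, $\Delta(1)>0$ for every such $A$, and*
$$\mathcal E\big(\hat A^{-1}-K(\hat A)\big)<\mathcal E(\hat A^{-1})$$
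*whenever the right-hand side is finite.*

*If the support of $\hat Z$ spans $\mathbb R^{n\times n}$, one can take*
$$K(X)=\kappa\,e^{\langle\Theta,X\rangle-|X|^2/2}\,X^TR^{-1},$$
*where $\kappa>0$ is a constant and $\Theta$ minimizes $\mathbb E\,e^{\langle\Theta,\hat Z\rangle-|\hat Z|^2/2}$.*

*Proof.* Let $V$ be the linear span of the support of $\hat Z$. Decompose $A=A_0+U$ with $A_0\in V^\perp$ and $U\in V$. The projections of $\hat A$ onto $V^\perp$ and $V$ are $A_0$ and $W=U+\hat Z$. Thus $A_0$ is observed exactly, and the shift may depend on it.

For each $A_0$ we will find a function $G$ and a constant $\kappa>0$, neither depending on $U$, such that
$$\mathcal N>0\quad\text{and}\quad\mathcal N\ge\kappa\,\mathcal C\qquad\text{whenever }A_0+U\text{ is invertible.} \tag{3.5}$$
Replacing $G$ by $\kappa G$ then gives $\beta^*\ge1$.

*Case 1: $A_0$ is singular.* Let $\Pi\ne0$ be the orthogonal projector onto $\ker A_0$, so that $A\Pi=U\Pi\in V\Pi$. If $V\Pi=\{0\}$, no matrix $A_0+U$ is invertible, and we set $G=0$. Otherwise, apply Lemma 3.1 to $\xi=\hat Z\Pi$ in the space $V\Pi$, and set
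$$G(\hat A)=\phi(\hat A\Pi)\,\Pi .$$
Let $a=A\Pi$, which is nonzero for invertible $A$. We have $\langle\Pi,A^T\hat Z\rangle=\langle a,\xi\rangle$ and $A\Pi\hat A^T=a(a+\xi)^T$. Therefore
$$\mathcal N=\psi(a)\ge c|a|^2w(a)>0,\qquad\mathcal C\le r^{-1}|a|^2w(a),$$
which gives (3.5) with $\kappa=cr$. If $V=\mathbb R^{n\times n}$, then $A_0=0$ and $\Pi=I$, and this is the formula in the statement.

*Case 2: $A_0$ is invertible.* Apply Lemma 3.1 to $\xi=\hat Z$ in $V$. The weight $\phi$ alone gains nothing at $U=0$, so we add a second term. For some $\eta>0$, set
$$G(\hat A)=\phi(W)\,I-\eta\,\phi(W)^3A_0^TW .$$
Since $\langle A,\hat Z\rangle=\langle U,\hat Z\rangle$,
$$\mathcal N=\psi(U)+\eta\,h(U),\qquad h(U)=\mathbb E\big[\phi(W)^3\langle A_0^TW,A^T\hat Z\rangle\big].$$

Let $q(U)=(1+|U|^2)w(U)>0$. The positive constants below may depend on $A_0$ but not on $U$. By dominated convergence, $h$ and $q$ are continuous. Also $h(0)=\mathbb E[\phi(\hat Z)^3|A_0^T\hat Z|^2]>0$. Hence $h\ge c_2q$ on some ball $|U|\le\rho$ with $\rho>0$.

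Since $\phi$ is bounded, $|A|\le|A_0|+|U|$, and $|W||\hat Z|\le(1+|W|^2)(1+|U|)$, we also have $|h|\le c_3q$ on all of $V$. Lemma 3.1 now gives
$$\mathcal N\ge\eta c_2\,q(U)\quad(|U|\le\rho),\qquad
\mathcal N\ge\Big(\frac{c\rho^2}{1+\rho^2}-\eta c_3\Big)q(U)\quad(|U|>\rho).$$
For a small enough rational $\eta>0$, it follows that $\mathcal N\ge c_4q(U)$ for all $U$.

On the other hand, $|G|\le c_5\phi(W)$, $|A|^2=|A_0|^2+|U|^2$ and $|\hat A|^2=|A_0|^2+|W|^2$. Thus $\mathcal C\le c_6q(U)$. For some rational $\kappa>0$ we conclude that
$$\mathcal N\ge\kappa\,(\mathcal C+q(U))\qquad\text{for all }U\in V, \tag{3.6}$$
which implies (3.5).

*Measurability in $A_0$.* In Case 2, for each rational pair $(\eta,\kappa)$, condition (3.6) defines a closed set of matrices $A_0$. We choose the first valid pair in a fixed enumeration. In Case 1, $\Pi$ is a Borel function of $A_0$. So is $\theta$, since its defining conditions give it a Borel graph. We choose the first rational $c>0$ for which the inequality of Lemma 3.1 holds. By continuity, it is enough to test that inequality at $a=U\Pi$ for $U$ in a countable dense subset of $V$, so this choice is also Borel. $\square$

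Because of the Gaussian weight, the gain in Theorem 3.2 can be very small when $A$ is large. Section 5 gives quantitative gains under additional conditions.

## 4. The Necessity of Conditions

### 4.1. Shifts That Do Not Use the Noise Law

In Theorem 1.1 the factor depends on the noise law, but the shift does not. We now find all continuous shifts with this property.

Call a continuous shift on $GL(\mathbb R^n)$ *safe* for a class of laws if $\mathcal N\ge0$ for every invertible $A$ and every finitely supported law in the class for which $\hat A$ is almost surely invertible. Call a map $g$ from positive definite matrices to symmetric matrices *decreasing* if $\langle g(S)-g(S'),S-S'\rangle\le0$ for all $S,S'$.

**Theorem 4.1.** *Let $K$ be a continuous shift, written as in (3.1).*

*(a) $K$ is safe for symmetric laws if and only if*
$$G(X)=g(X^TX)+\Omega,$$
*where $g$ is continuous and decreasing and $\Omega$ is a constant antisymmetric matrix. In that case, for every symmetric mean-zero law under which the integrand of $\mathcal N$ is integrable,*
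$$\mathcal N=-\tfrac18\,\mathbb E\langle g(S_+)-g(S_-),S_+-S_-\rangle\ge0,\qquad S_\pm=(A\pm\hat Z)^T(A\pm\hat Z). \tag{4.1}$$

*(b) $K$ is safe for all mean-zero laws if and only if $G$ is constant. In that case $\mathcal N=0$ always, so $K$ never reduces the error.*

*Proof.* (a) Suppose that $G$ has the stated form. The constant $\Omega$ does not contribute to $\mathcal N$. By symmetry, $\mathcal N=-\frac12\mathbb E\langle g(S_+)-g(S_-),A^T\hat Z\rangle$. The symmetric part of $A^T\hat Z$ is $(S_+-S_-)/4$, which proves (4.1).

Conversely, suppose that $K$ is safe. Letting $\hat A$ be uniform on $\{X,Y\}$ gives
$$\langle G(X)-G(Y),(X+Y)^T(X-Y)\rangle\le0 \tag{4.2}$$
whenever $X$, $Y$ and $X+Y$ are invertible. By continuity, (4.2) holds for all invertible $X,Y$.

Take $Y=-X+tH$, divide by $t$, and let $t\to0$ from both sides. We get $\langle G(X)-G(-X),H^TX\rangle=0$ for all $H$, so $G(-X)=G(X)$.

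Let $G_s$ and $G_a$ be the symmetric and antisymmetric parts of $G$. Applying (4.2) to both $Y$ and $-Y$ yields
$$\big|\langle G_a(X)-G_a(Y),Y^TX-X^TY\rangle\big|\le-\langle G_s(X)-G_s(Y),X^TX-Y^TY\rangle . \tag{4.3}$$
Now take $Y=O(X+tH)$ with $O$ orthogonal. The right-hand side of (4.3) is
$$t\,\langle G_s(X)-G_s(OX),H^TX+X^TH\rangle+o(t).$$
It is nonnegative for both signs of $t$ and all $H$. Hence $G_s(OX)=G_s(X)$, and the right-hand side is $o(t)$.

If $O$ is a reflection, then $Y^TX-X^TY=t(H^TOX-X^TOH)$, and the matrix in parentheses ranges over all antisymmetric matrices. So (4.3) forces $G_a(OX)=G_a(X)$. Reflections generate the orthogonal group. By polar decomposition, $G_s(X)=g(X^TX)$ and $G_a(X)=\omega(X^TX)$ for continuous maps $g$ and $\omega$. By (4.3), $g$ is decreasing.

Finally, put $X=S^{1/2}$ and $Y=OS'^{1/2}$ in (4.3), and maximize over orthogonal $O$. With $\|\cdot\|_*$ denoting the nuclear norm,
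$$2\,\|S'^{1/2}(\omega(S)-\omega(S'))S^{1/2}\|_*\le|g(S)-g(S')|\,|S-S'| .$$
The right-hand side is $o(|S-S'|)$ as $S'\to S$. Thus $\omega$ has zero derivative on the positive definite cone, and is constant.

(b) A constant $G$ gives $\mathcal N=0$. Conversely, a shift that is safe for all mean-zero laws has the form in (a). Let $\hat A$ equal $X$ with probability $p$ and $Y$ otherwise. Its mean $A$ is invertible for all but finitely many $p$, and
$$\mathcal N=-p(1-p)\langle G(X)-G(Y),A^T(X-Y)\rangle .$$
Dividing by $p(1-p)$ and letting $p\to1$ shows that $\langle G(X)-G(Y),X^T(X-Y)\rangle\le0$.

Take $X=S^{1/2}$ and $Y=OS'^{1/2}$, and put $M=S^{1/2}(g(S)-g(S'))S'^{1/2}$. Optimizing over $O$ gives
$$\|M\|_*\le-\langle g(S)-g(S'),S\rangle=-\operatorname{tr}(MS'^{-1/2}S^{1/2})\le\|M\|_*\,\|S'^{-1/2}S^{1/2}\| .$$
If $S\prec S'$, the last factor is less than one, so $g(S)=g(S')$. Any two positive definite matrices have a common strict upper bound, so $g$ is constant. $\square$

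**Corollary 4.2.** *Let $g$ be a continuous, strictly decreasing scalar function with $|g(s)|\le1/s$ on $(0,\infty)$. Then Theorem 1.1 holds for the shift $K(X)=g(X^TX)X^TR^{-1}$.*

*Proof.* Substituting $\hat Z=\hat A-A$ shows that both integrands in (3.2) are bounded by a constant times $1+|\hat A^{-1}|^2$. If $S_\pm$ have eigenvalues $s_j^\pm$ and orthonormal eigenvectors $y_j^\pm$, then
$$\langle g(S_+)-g(S_-),S_+-S_-\rangle=\sum_{j,k}\big(g(s_j^+)-g(s_k^-)\big)(s_j^+-s_k^-)\langle y_j^+,y_k^-\rangle^2 .$$
This is negative unless $S_+=S_-$. That equality means $A^T\hat Z+\hat Z^TA=0$, or equivalently that $\hat ZA^{-1}$ is antisymmetric. Now apply (4.1). $\square$

Theorem 1.1 is the case $g(s)=1/s$. For $R=I$, the case $g(s)=1/s-1/(s+\lambda)$ is a shift toward the Tikhonov inverse $(\hat A^T\hat A+\lambda I)^{-1}\hat A^T$.

### 4.2. The Residual Norm and the Nonsingularity of $R$

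Let $n=2$, $A=I+a\,e_1e_2^T$ and $\hat Z=\xi\,e_1e_2^T$, where $\xi$ is standard normal. Then $\hat A^{-1}=I-(a+\xi)e_1e_2^T$, and $\mathbb E|\hat A^{-1}-A^{-1}|^2=1$.

An estimator with smaller Frobenius error for every $a$ would estimate $a$ from $a+\xi$ with mean squared error below one everywhere. This contradicts the admissibility of the usual estimator of a one-dimensional normal mean [3]. So no choice of shift makes Theorem 3.2 true in the Frobenius norm.

In the same example, the naive solution is exact for $b=e_1$. Strict improvement can therefore also fail when $R$ is singular.

## 5. An Explicit Shift Factor from the Noise Level

### 5.1. Conditions

We now allow the noise law to be unknown and to depend on $A$. Fix $0<\epsilon\le1/20$. We assume that numbers $L,\sigma>0$ are known such that the event $\mathcal L=\{\|\hat Z\|\le L\}$ satisfies the following.

1. **Upper Noise Level:** $\mathbb P(\mathcal L)\ge1-\epsilon^2$.
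2. **Lower Noise Level:** $\mathbb E[\langle M,\hat Z\rangle^2\mathbf 1_{\mathcal L}]\ge\sigma^2|M|^2$ for all matrices $M$.

Such numbers exist for every law whose support spans $\mathbb R^{n\times n}$. Define
$$K(X)=(X^TX+\lambda I)^{-2}X^TR^{-1},\qquad\lambda=\frac{L^2}{\epsilon^2},\qquad\beta_0=\frac{r(n+3)\sigma^2}{(1+8\epsilon)^2}. \tag{5.1}$$
To state the gain, let $s_1,\dots,s_n$ be the eigenvalues of $A^TA$, put $p_j=s_j+\lambda$, and set
$$d=\sum_j\frac{s_j}{p_j},\qquad v=\sum_{j,k}(1+\mathbf 1_{j=k})\frac{s_j+s_k}{p_jp_k^2}.$$
The estimator does not use $d$ or $v$.

### 5.2. Statement and Proof

**Theorem 5.1.** *Assume the conditions of Section 5.1, together with one of the following.*

*(i) The law of $\hat Z$ is symmetric. In this case put $\delta=0$.*

*(ii) $\mathbb E\hat Z=0$ and $\|\hat Z\|\le L$ almost surely. In this case put $\delta=2\epsilon L/(\sigma\sqrt d)$.*

*If $\delta<1$, the shift (5.1) satisfies $\beta^*\ge(1-\delta)\beta_0$. Moreover, for $0<\beta<2(1-\delta)\beta_0$,*
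$$\Delta(\beta)\ge(1-2\epsilon)\,\sigma^2v\,\beta\Big(2-2\delta-\frac\beta{\beta_0}\Big)>0 . \tag{5.2}$$

*Proof.* Multiplying $A$ and $\hat Z$ by $t$, and $\lambda,\sigma^2,\beta$ by $t^2$, leaves the statement unchanged. We may therefore take $\lambda=1$ and $L=\epsilon$. Define
$$P=A^TA+I,\quad Q=P+\hat Z^T\hat Z,\quad D=A^T\hat Z+\hat Z^TA,\quad F=Q^{-1/2}DQ^{-1/2},\quad J=(I+F)^{-1}.$$
Since $Q\pm D=(A\pm\hat Z)^T(A\pm\hat Z)+I\succ0$, we have $\|F\|<1$. Also
$$(\hat A^T\hat A+I)^{-1}=Q^{-1/2}JQ^{-1/2}. \tag{5.3}$$

*Step 1: an identity for $\mathcal N$.* With $G=(\hat A^T\hat A+I)^{-2}$, equation (5.3) gives
$$2\langle G,A^T\hat Z\rangle=\operatorname{tr}(GD)=\operatorname{tr}(Q^{-1}FJ^2).$$
Since $FJ^2=F-F^2J^2(2I+F)$,
$$2\mathcal N=\mathbb Eu-\mathbb E\operatorname{tr}(Q^{-2}D),\qquad u=\operatorname{tr}\big(Q^{-1}F^2J^2(2I+F)\big)\ge0. \tag{5.4}$$
Both expectations are finite, because $|\operatorname{tr}(Q^{-2}D)|=|\operatorname{tr}(Q^{-1}F)|\le n$.

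*Step 2: a lower bound on $\mathbb Eu$.* On $\mathcal L$, every vector $y$ satisfies $|y^TDy|\le2\epsilon|Ay||y|\le\epsilon\,y^TQy$. Thus $\|F\|\le\epsilon$. By convexity, $(2+x)/(1+x)^2\ge2-3x$ for $x>-1$. Furthermore, $\|P^{-1/2}Q^{1/2}\|^2$ and $\|QP^{-1}\|$ are at most $1+\epsilon^2$. Therefore, on $\mathcal L$,
$$u\ge(2-3\epsilon)\,|Q^{-1/2}DQ^{-1}|^2\ge\frac{2-3\epsilon}{(1+\epsilon^2)^3}\,|P^{-1/2}DP^{-1}|^2 . \tag{5.5}$$
The last coefficient is at least $2-4\epsilon$.

In the singular bases of $A$ we have $D_{jk}=\sqrt{s_j}\,\hat Z_{jk}+\sqrt{s_k}\,\hat Z_{kj}$. This linear functional of $\hat Z$ has squared norm $(1+\mathbf 1_{j=k})(s_j+s_k)$. The lower noise level condition gives
$$\mathbb Eu\ge(2-4\epsilon)\,\sigma^2v. \tag{5.6}$$

*Step 3: lower bounds on $v$.* Let $m=\sum_kp_k^{-2}$. We claim that
$$v\ge(n+3)\,|AP^{-3/2}|^2,\qquad v\ge dm,\qquad\min(d,m)\le\frac{12\,v}{n+3}. \tag{5.7}$$
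For the first inequality, note that $(s_j+s_k)/p_j\ge s_k/p_k$. For each $k$, the $n-1$ terms of $v$ with $j\neq k$ are thus each at least $s_k/p_k^3$, and the term $j=k$ equals $4s_k/p_k^3$.

The second inequality follows by keeping only the terms $s_j/(p_jp_k^2)$.

For the third, if $d<n/3$ then $\sum_kp_k^{-1}=n-d>2n/3$, and so $m\ge4n/9$ by Cauchy–Schwarz. Hence $\max(d,m)\ge n/3\ge(n+3)/12$ in all cases. Now use $v\ge dm$.

*Step 4: an upper bound on $\mathcal C$.* Let $B=AQ^{-1/2}$. Since $Q\succeq P$, we have $\|B\|\le1$, $|B|^2\le d$ and $|Q^{-1}|^2\le m$. By (5.3),
$$|AG\hat A^T|^2\le\operatorname{tr}\big(A(\hat A^T\hat A+I)^{-3}A^T\big)=|BJQ^{-1}J^{1/2}|^2 .$$
We decompose
$$JQ^{-1}J^{1/2}=Q^{-1}+(J-I)Q^{-1}J^{1/2}+Q^{-1}(J^{1/2}-I).$$
We have $\|Q^{-1/2}\|\le1$, and $\|Q^{-1/2}J^{1/2}\|\le1$ by (5.3). Moreover,
$$(J^{1/2}-I)^2\preceq(J-I)^2=F^2J^2\preceq F^2J^2(2I+F).$$
So each of the last two terms of the decomposition has Frobenius norm at most $\sqrt u$. For every value of the noise, it follows that
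$$|AG\hat A^T|\le|AQ^{-3/2}|+2\sqrt u . \tag{5.8}$$

We always have $|AQ^{-3/2}|^2=|BQ^{-1}|^2\le\min(d,m)$. On $\mathcal L$ we can do better. The identity $Q^{-1}=P^{-1}-Q^{-1}\hat Z^T\hat ZP^{-1}$ gives
$$
\begin{aligned}
|AQ^{-3/2}|\le|AQ^{-1}P^{-1/2}|&\le|AP^{-3/2}|+|BQ^{-1/2}\hat Z^T\hat ZP^{-3/2}|\\
&\le|AP^{-3/2}|+\epsilon^2\sqrt{\min(d,m)} .
\end{aligned}
$$
Put $\tau=(n+3)\sigma^2$. Using (5.7), $\mathbb P(\mathcal L^c)\le\epsilon^2$, $\epsilon\le1/20$ and (5.6), we obtain
$$\mathbb E|AQ^{-3/2}|^2\le\Big[(1+\sqrt{12}\,\epsilon^2)^2+12\epsilon^2\Big]\frac v{n+3}
\le\frac{1+\epsilon}{1-2\epsilon}\cdot\frac{\mathbb Eu}{2\tau}\le(1+2\epsilon)^2\,\frac{\mathbb Eu}{2\tau}.$$

Summing the lower noise level condition over the matrix units gives $n^2\sigma^2\le nL^2$. Hence $\tau\le4\epsilon^2$ and $2\sqrt{2\tau}\le6\epsilon$. Minkowski's inequality applied to (5.8) now yields
$$\mathcal C\le\frac1r\,\mathbb E|AG\hat A^T|^2\le\frac{(1+8\epsilon)^2}{r}\cdot\frac{\mathbb Eu}{2\tau}=\frac{\mathbb Eu}{2\beta_0}. \tag{5.9}$$

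*Step 5: the remaining term in (5.4).* In case (i), $\operatorname{tr}(Q^{-2}D)$ is odd in $\hat Z$, so its mean is zero.

In case (ii), $\mathbb E\operatorname{tr}(P^{-2}D)=0$. With $M=\hat Z^T\hat ZP^{-1}$,
$$P^{-2}-Q^{-2}=Q^{-1}(M+M^T+MM^T)Q^{-1}.$$
Here $|M|\le\epsilon^2\sqrt m$ and $\|M\|\le\epsilon^2$. By (5.5), $|Q^{-1}DQ^{-1}|^2\le u/(2-4\epsilon)$. By (5.6) and (5.7), $m\le\mathbb Eu/((2-4\epsilon)\sigma^2d)$. Cauchy–Schwarz therefore gives
$$\big|\mathbb E\operatorname{tr}(Q^{-2}D)\big|\le(2+\epsilon^2)\epsilon^2\sqrt{\frac{m\,\mathbb Eu}{2-4\epsilon}}
\le\frac{(2+\epsilon^2)\epsilon^2}{(2-4\epsilon)\sigma\sqrt d}\,\mathbb Eu\le\delta\,\mathbb Eu .$$

In both cases $\mathcal N\ge(1-\delta)\mathbb Eu/2$. Together with (5.9), this proves $\beta^*\ge(1-\delta)\beta_0$ and
$$\Delta(\beta)\ge\tfrac12\,\mathbb Eu\cdot\beta\,(2-2\delta-\beta/\beta_0).$$
Now (5.2) follows from (5.6). $\square$

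**Corollary 5.2.** *In case (i), the fixed factor $\beta=r(n+3)\sigma^2$ has positive gain for every invertible $A$. In case (ii), if also $\epsilon\le\sigma/(6L)$, the fixed factor $\beta_0$ has positive gain whenever $|A|\ge6L^2/\sigma$.*

*Proof.* The first claim holds because $(1+8\epsilon)^2<2$. For the second, $d\ge|A|^2/(\lambda+|A|^2)$, so
$$\delta^2\le\frac{4L^2}{\sigma^2}\Big(\epsilon^2+\frac{L^2}{|A|^2}\Big)\le\frac29<\frac14.\qquad\square$$

The second claim places no lower bound on the smallest singular value of $A$. For $n\ge2$, the relative noise $\hat ZA^{-1}$ may be arbitrarily large.

## 6. The Small Noise Regime: Sharpness and Comparison with the Oracle

One might expect a fixed factor to gain less than one tuned with knowledge of $A$. For small white noise, the better shift more than makes up the difference.

**Proposition 6.1.** *Let $R=I$, and let $\hat Z$ be bounded and mean-zero, with uncorrelated entries of variance $\sigma^2$. Fix any $\lambda>0$. Let $A=tA_1$ with $A_1$ invertible and $t\to\infty$, and put*
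$$\mu_k=\operatorname{tr}(A^TA)^{-k},\qquad\nu=\mu_1^2/\mu_2\in[1,n].$$

*(a) For the shift (5.1), $\beta^*\to(n+2+\nu)\sigma^2$. Consequently $\inf_A\beta^*\le(n+3)\sigma^2$, and every fixed $\beta>2(n+3)\sigma^2$ increases the error for some $A$.*

*(b) Let $\Delta_{\mathrm{or}}$ be the gain of the shift in Theorem 1.1 at its optimal factor. The gain of the shift (5.1) satisfies*
$$\frac{\Delta\big((n+3)\sigma^2\big)}{\Delta_{\mathrm{or}}}\longrightarrow\frac{n(n+3)}{(n+1)^2}\Big(2+\frac{n+1}\nu\Big).$$
*This limit always exceeds $3$, and its supremum over $A_1$ is at least $n+3$.*

*Proof.* Put $S=A^TA$. Uniformly in the noise,
$$(\hat A^T\hat A+\lambda I)^{-2}=S^{-2}-S^{-1}DS^{-2}-S^{-2}DS^{-1}+O(t^{-6}),$$
where $D=A^T\hat Z+\hat Z^TA=O(t)$ has mean zero. Computing in the singular bases of $A$, as in Step 2 above,
$$\mathcal N=\mathbb E|S^{-1/2}DS^{-1}|^2+O(t^{-5})=\sigma^2\big[(n+2)\mu_2+\mu_1^2\big]+O(t^{-5}).$$
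Similarly, $\mathcal C=|AS^{-2}A^T|^2+O(t^{-5})=\mu_2+O(t^{-5})$. Since $\mu_2$ has exact order $t^{-4}$, the limit in (a) follows. The number $\nu$ does not depend on $t$. It approaches $1$ when one singular value of $A_1$ is much smaller than the others, which gives the rest of (a).

These expansions also give
$$\Delta\big((n+3)\sigma^2\big)=(n+3)\sigma^4\big[(n+1)\mu_2+2\mu_1^2\big]+O(t^{-5}).$$
For the shift $\hat A^{-1}$, put $Y=\hat ZA^{-1}$, so that $A\hat A^{-1}=I-Y+Y^2+O(t^{-3})$. For this shift $\mathcal C=n+O(t^{-2})$, and
$$\mathcal N=\mathbb E\langle A\hat A^{-1},A\hat A^{-1}-I\rangle=\mathbb E\big[|Y|^2+\operatorname{tr}Y^2\big]+O(t^{-3})=(n+1)\sigma^2\mu_1+O(t^{-3}).$$
Hence $\Delta_{\mathrm{or}}=\mathcal N^2/\mathcal C=(n+1)^2\sigma^4\mu_1^2/n+O(t^{-5})$. Dividing gives the limit in (b). The last two claims follow from $n(n+3)\ge(n+1)^2$, using $\nu\le n$ and $\nu\to1$ respectively. $\square$

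## 7. Conclusion

In the residual norm, one shift strictly improves on $\hat A^{-1}$ at every true matrix, for each known nonzero mean-zero noise law. Neither noise symmetry nor knowledge of $A$ is needed. What symmetry provides is the freedom to choose the shift without knowing the law, and Theorem 4.1 lists all continuous shifts of that kind. For symmetric noise that is present in every direction, two noise level parameters already determine a safe shift factor, with an asymptotically sharp constant.

Two questions remain open. The first is when uniform improvement is possible for singular $R$, and in particular for a single right-hand side. The second concerns noise that is both confined to a subspace and dependent on $A$, as for empirical Markov chains. Such noise is covered by neither Theorem 3.2 nor Theorem 5.1.
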